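# How many auxiliary variables does Inexact Restoration need to reach CAKKT points?

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreani, Ramos and Secchin made an Inexact Restoration (IR) method converge to complementary approximate KKT (CAKKT) points by adding auxiliary variables to the linearized constraints: one for each of the $m$ equalities, and one shared by all inequalities. We determine how many such variables are needed for vanishing gradient projections to imply CAKKT. We consider problems in $\mathbb R^n$ with $1\le m<n$. The coefficients of the auxiliary variables may be any continuous functions of the constraint violation and the Jacobian that are positively homogeneous in the violation. On the class of all $C^\infty$ problems no variable can be saved, and on polynomial problems exactly one can. On generic families with $k\ge2$ parameters, the exact number is $\min\{m,\lceil k/3\rceil\}-1$, plus one if there are inequalities. The lower bound combines the Borsuk–Ulam theorem with degenerate problems that persist in perturbed families. Whenever there are too few variables, some problem in the class admits an IR run, with suitably chosen restoration points and positive subproblem tolerances, that converges to a non-CAKKT point.

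**Keywords:** nonlinear optimization, inexact restoration, sequential optimality conditions, lower bounds, generic families

## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0, \tag{NLP}$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$. Throughout, $1\le m<n$ and $p\ge0$, and we set $\iota:=\min\{p,1\}$.

Inexact Restoration (IR) methods [10] alternate between reducing the infeasibility and minimizing a model over linearized constraints. With the classical linearization, their limit points satisfy the approximate gradient projection (AGP) condition [11]. Andreani, Ramos and Secchin [2] use instead the linearization

$$s_ih_i(x)+\nabla h_i(x)^Td=0\ \ (i\le m),\qquad g_i^-(x)+\ell g_i^+(x)+\nabla g_i(x)^Td\le0\ \ (i\le p). \tag{1}$$

They prove that vanishing gradient projections onto this set characterize the stronger CAKKT condition of [1], and they build an IR method on this fact.

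The linearization (1) has $m+\iota$ auxiliary variables. One of them serves all the inequalities, so one may ask whether the equalities could also share a few. A better choice of coefficients, perhaps using the Jacobian, might give the same guarantee with a smaller subproblem.

We answer this question for all coefficients that are continuous in the constraint violation and the Jacobian, and positively homogeneous in the violation. The least number of auxiliary variables for which vanishing projections imply CAKKT is as follows.

| Class of problems | Least number of variables |
|---|---|
| all $C^\infty$ problems | $m+\iota$ |
| polynomial problems | $m-1+\iota$ |
| all members of a generic $C^\infty$ family with $k$ parameters | $q_k$ |

Here

$$q_0=q_1=0,\qquad q_k=\min\{m,\lceil k/3\rceil\}-1+\iota\quad(k\ge2). \tag{2}$$

Thus (1) is optimal in the worst case. The last row is our main result. The number $k$ measures how degenerate a problem may be, since families with more parameters meet worse singularities. For equality-constrained problems, each added variable covers exactly three more parameters, until $m-1$ variables cover every finite number of them. An explicit linearization with coefficients that ignore the Jacobian attains $q_k$. Every linearization in our class with fewer variables fails on an open set of families.

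The obstruction is topological. When the constraint gradients satisfy a single linear relation, an auxiliary variable helps if its column of coefficients is not orthogonal to that relation. For equalities the relation is defined only up to sign, so the Borsuk–Ulam theorem yields relations orthogonal to all the columns. We turn these relations into problems with spurious limit points.

To our knowledge, the number of auxiliary variables has not been studied before, but several ingredients have antecedents. Powell [13] relaxed inconsistent linearizations with a single variable, and Izmailov and Uskov [8] stabilized SQP along a subspace of the dual space. Prado, Santos and Simões [14] showed that, for analytic constraints, CAKKT is equivalent to a condition with a weighted complementarity sum. Our Lemma 4.2 is close to their work and to the use of the Łojasiewicz inequality in [1]. Generic one-parameter problems were classified by Jongen, Jonker and Twilt [9]. Hamada, Hayano and Teramoto classified generic constraints with up to four parameters [6] and determined which classical constraint qualifications they satisfy [7]. The singularities in our examples are classical and appear in [6], but our argument covers every $k$ and needs no classification.

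Section 2 fixes the notation and the tools, and Section 3 defines the class of linearizations. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 discusses the scope of the results.

## 2 Preliminaries and notation

Norms are Euclidean, $\mathbf 1$ is a vector of ones and $\mathbf e_i$ is a coordinate vector. We write $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$ componentwise. Let

$$c:=(h,g),\qquad v(x):=(h(x),g^+(x)).$$

The columns of the $n\times(m+p)$ matrix $\nabla c(x)$ are the constraint gradients, and $c_I$ collects the constraints with indices in $I$. Multipliers are written $\nu=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$. The active set at a feasible point includes the equalities. "Smooth" means $C^\infty$.

**Definition 2.1** ([1]). A feasible $\bar x$ is a *CAKKT point* if there are $x^j\to\bar x$ and multipliers $\nu^j$ such that

$$\nabla f(x^j)+\nabla c(x^j)\nu^j\to0 \tag{3}$$

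and $\nu_i^jc_i(x^j)\to0$ for every $i$.

Both (3) and the CAKKT property are preserved by smooth changes of coordinates.

### 2.1 Generic families and standard tools

A *$k$-parameter family* is a smooth map $(x,a)\mapsto(f(x,a),c(x,a))$ on $\mathbb R^n\times\mathbb R^k$. Its *members* are the problems obtained by fixing $a$. Families of constraints are defined in the same way, without $f$.

A property is *generic* if it holds on a residual set in the Whitney $C^\infty$ topology. We also use the *weak topology*, that of uniform convergence of each derivative on compact sets. Weakly open sets are Whitney open, and polynomial families are weakly dense.

We use four standard facts.

**(T)** *Transversality* [5, Chapter II]. Let $W$ be a semialgebraic set of codimension greater than $n+k$ in the space of jets of a fixed order. For a generic family of constraints, the jet of $c(\cdot,a)$ at $x$ lies outside $W$ for every $(x,a)$.

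**(S)** *Splitting lemma* [4]. Near a critical point with value zero, a smooth function has the form $\frac12z^TAz+\chi(y)$ in suitable coordinates. Here $A$ is invertible, $\chi(0)=0$, $\nabla\chi(0)=0$, and the dimension of $y$ is the nullity of the Hessian.

**(C)** *Curve selection* [3, Proposition 8.1.13]. Every point in the closure of a semialgebraic set is the value at $t=0$ of an analytic curve that lies in the set for small $t>0$.

**(B)** *Borsuk–Ulam theorem* [12, Theorem 2.1.1]. No continuous map from the unit sphere of $\mathbb R^{q+1}$ to $\mathbb R^q\setminus\{0\}$ is odd. No continuous map from the closed unit ball of $\mathbb R^q$ to $\mathbb R^q\setminus\{0\}$ is odd on the boundary. For $q=0$ both statements hold because the target is empty.

## 3 Linearizations with auxiliary variables

**Definition 3.1.** A *rule with $q$ variables* is a continuous map

$$R:(\mathbb R^m\times\mathbb R^p_+)\times\mathbb R^{n\times(m+p)}\to\mathbb R^{(m+p)\times q}$$

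such that $R(tv,J)=tR(v,J)$ for $t\ge0$. With $R[x]:=R(v(x),\nabla c(x))$, its linearization is

$$\mathbb L_R(x):=\big\{(u,d)\in\mathbb R^q\times\mathbb R^n\ \big|\ (0,g^-(x))+R[x]u+\nabla c(x)^Td\in\{0\}\times\mathbb R^p_-\big\}.$$

A feasible $\bar x$ is an *$R$-point* if, for some sequence $x^j\to\bar x$,

$$\operatorname{proj}_{\mathbb L_R(x^j)}(0,-\nabla f(x^j))\to0. \tag{4}$$

The rule is *sound* for a problem if all $R$-points of that problem are CAKKT points.

For $q=0$, the $R$-points are the AGP points. The linearization (1) comes from the rule whose columns are $h_i\mathbf e_i$ for $i\le m$ and, if $p\ge1$, $(0,g^+)$. Every rule satisfies $\|R[x]\|\le K\|v(x)\|$ on each bounded set, for some constant $K$.

The next lemma extends [2, Theorem 3.1] to all rules, by the same argument.

**Lemma 3.1.** *A convergent sequence $\{x^j\}$ satisfies (4) if and only if there are multipliers $\nu^j$ that satisfy (3) and*

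$$(\mu^j)^Tg^-(x^j)\to0,\qquad R[x^j]^T\nu^j\to0. \tag{5}$$

*Proof.* We omit $j$. Let $A=[\,R[x]\ \ \nabla c(x)^T\,]$ and $b=(0,-\nabla f(x))$, and let $z$ be the projection in (4). Conditions (3) and (5) say that $b-A^T\nu\to0$ and $\mu^Tg^-\to0$.

The KKT conditions of the projection problem give a multiplier with $b-A^T\nu=z$ and $-\mu^Tg^-=\nu^TAz=(b-z)^Tz$. Hence (4) implies (3) and (5).

Conversely, $0\in\mathbb L_R(x)$, so every multiplier $\nu$ satisfies

$$\|z\|^2\le b^Tz=(b-A^T\nu)^Tz+\nu^TAz\le\|b-A^T\nu\|\,\|z\|-\mu^Tg^-.$$

Thus (3) and (5) imply $z\to0$. □

**Remark 1.** Every local minimizer $\bar x$ is an $R$-point for every rule. Indeed, the minimizers $x^j$ of $f(x)+\|x-\bar x\|^2+\frac j2\|v(x)\|^2$ on a small ball converge to $\bar x$ and satisfy $j\|v(x^j)\|^2\to0$. Lemma 3.1 applies with $\nu^j=jv(x^j)$.

Any rule can be used in Algorithm 1 of [2]. Put $\phi=\|h\|+\|g^+\|$ and fix $\rho\in(0,1)$. An iteration first chooses a restored point $y^{j+1}$ with $\phi(y^{j+1})\le\rho\phi(x^j)$. It then solves a quadratic program over $\mathbb L_R(y^{j+1})$ to a tolerance $\varepsilon_j$, and finds $x^{j+1}$ by a line search from $y^{j+1}$.

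Hypotheses H1–H4 of [2] require, respectively, Lipschitz gradients, bounded and uniformly positive definite model Hessians, bounded iterates, and bounded deterioration during restoration. With zero multiplier estimates, H4 reads

$$f(y^{j+1})-f(x^j)\le\beta\phi(x^j)\quad\text{for all } j. \tag{6}$$

**Remark 2.** The estimates in [2, Sections 4.1 and 5.1] use the coefficients in (1) only through Lemma 4.1 of that paper. For a general rule and bounded iterates, that lemma holds with $2K\|u\|$ in place of $|\ell|+\|s\|$. The same analysis, followed by Lemma 3.1 above, therefore shows that limit points are $R$-points under H1–H4. This motivates the notion of soundness, but it is not used in our proofs.

Our counterexamples have an additional property that makes them compatible with (6).

**Definition 3.2.** A *trap* for $R$ is a feasible non-CAKKT point $\bar x$ for which there are infeasible points $x^j\to\bar x$ satisfying (4) and

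$$f(x^j)\ge f(\bar x)-K\|v(x^j)\|\quad\text{for some constant } K\ge0. \tag{7}$$

**Lemma 3.2.** *Let $\bar x$ be a trap in a smooth problem. For any $\rho\in(0,1)$ and any positive summable tolerances $\varepsilon_j$, Algorithm 1 of [2] with the linearization $\mathbb L_R$ has a run that converges to $\bar x$. This run satisfies H2–H4, and H1 holds on a ball containing its iterates.*

*Proof.* Use zero multiplier estimates and identity model Hessians. By [2, (17)–(19)], the zero step is an admissible approximate solution whenever the projection in (4), computed at the restored point, has norm at most $\varepsilon_j$.

Start at any term of the sequence in Definition 3.2. At iteration $j$, let $y^{j+1}$ be a term so far along the sequence that this projection bound holds, $\phi(y^{j+1})\le\rho\phi(x^j)$, and $f(y^{j+1})\le f(\bar x)+\phi(x^j)$. Take the zero step, so that $x^{j+1}=y^{j+1}$. Since $\|v\|\le\phi$, (7) gives (6) with $\beta=K+1$. The other hypotheses are immediate. □

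The following example is the basic pattern behind the lower bound.

**Example 3.1.** Consider

$$\min\ x_3-x_2\quad\text{s.t.}\quad x_1=0,\quad x_1-2x_1x_3+\tfrac13(x_2^3+x_3^3)=0.$$

At $(t^2,t,t)$, the gradient of the Lagrangian vanishes for $\lambda=t^{-2}(2t-1,1)$. So the origin is an AGP point. Along a CAKKT sequence converging to the origin, $\lambda_1x_1\to0$ and the first component of (3) would give $\lambda_2x_1\to0$. The other two components would then give $\lambda_2x_2^2\to1$ and $\lambda_2x_3^2\to-1$, which is impossible.

## 4 CAKKT with fewer variables

In this section the constraints are smooth. For $0\le r\le m-1$, let $R_r$ be the rule with columns

$$\|v\|\mathbf e_1,\ \dots,\ \|v\|\mathbf e_r\qquad\text{and, if } p\ge1,\qquad \|v\|(0,\mathbf 1).$$

It has $r+\iota$ variables. For this rule, (5) implies

$$\nu_i^j\|v(x^j)\|\to0\quad\text{and}\quad\nu_i^jc_i(x^j)\to0\qquad\text{for all } i\notin T:=\{r+1,\dots,m\}. \tag{8}$$

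It remains to deal with the equalities indexed by $T$.

### 4.1 Technical results

We say that $c$ is of *finite type* at $\bar x$ if there are $\delta>0$ and $N\in\mathbb N$ such that the matrix

$$A(x):=\begin{bmatrix}\nabla c(x)\\ \operatorname{diag}c(x)\end{bmatrix}$$

has smallest singular value at least $\delta\|x-\bar x\|^N$ near $\bar x$. The proof of the next lemma is Tougeron's argument that finite determinacy holds in general (see [15]), applied to this matrix.

**Lemma 4.1.** *For every $k$, all members of a generic $k$-parameter family of constraints are of finite type at every point.*

*Proof.* Take $\bar x=0$. Let $\mathcal E$ be the ring of smooth germs at $0$, $\mathfrak m$ its maximal ideal, and $\mathcal I$ the ideal generated by the maximal minors of $A$. Let $W_D$ be the set of jets of order $D$ for which $\dim\mathcal E/(\mathcal I+\mathfrak m^D)\ge D$. This is a rank condition on the jet, so $W_D$ is algebraic.

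Suppose that the jet of $c$ is outside $W_D$. Then two consecutive terms of the chain $\mathcal I+\mathfrak m^N$, $0\le N\le D$, coincide. Nakayama's lemma gives $\mathfrak m^N\subset\mathcal I$ for some $N<D$. The largest maximal minor of $A(x)$ is then at least a constant times $\|x\|^N$ in absolute value. As $A$ is locally bounded, $c$ is of finite type. Moreover $\dim\mathcal E/\mathcal I<D$, so the jet of order $D'$ is outside $W_{D'}$ for all $D'\ge D$. By (T), it suffices to prove that $\operatorname{codim}W_D\to\infty$.

We first show that every polynomial map $P$ of degree at most $D$ has an extension whose jet is outside $W_{D'}$ for large $D'$. Let

$$P_b(x)=P(x)+\sum_{l=1}^nb_lx_l^{D+1},\qquad b_l\in\mathbb C^{m+p}.$$

The map $(x,b)\mapsto P_b(x)$ is a submersion for complex $x\ne0$. By Sard's theorem, for almost every $b$, zero is a regular value of every subsystem $(P_b)_I$ on $\mathbb C^n\setminus\{0\}$. The exceptional values of $b$ form a constructible null set, which lies in a proper algebraic subset. Hence some real $b$ is not exceptional.

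For this $b$ and any complex $x\neq0$, a vector in the kernel of $A(x)$ is supported on the vanishing components of $P_b(x)$. Their gradients are independent, so the vector is zero. By the Nullstellensatz, $\mathcal I$ contains a power of each $x_l$. Thus $\dim\mathcal E/\mathcal I<\infty$, as required.

Now let $V$ be an irreducible component of $W_D$. The jets of order $D'$ that extend elements of $V$ form an irreducible algebraic set. For large $D'$ this set is not contained in $W_{D'}$, so its intersection with $W_{D'}$ has smaller dimension. There are finitely many components, and $W_{D'}$ projects into $W_D$. Therefore $\operatorname{codim}W_{D'}>\operatorname{codim}W_D$ for large $D'$. □

**Lemma 4.2.** *Let $\bar x$ be feasible, and let $c$ be polynomial or of finite type at $\bar x$. Suppose that $x^j\to\bar x$, that $\nabla c(x^j)\nu^j$ is bounded, and that $\nu_i^jc_i(x^j)\to0$ for all $i\ne m$. Then $\nu_m^jc_m(x^j)\to0$.*

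*Proof.* Take $\bar x=0$ and suppose that the conclusion fails. Pass to a subsequence and divide $\nu^j$ by $\nu_m^jc_m(x^j)$; signs play no role here. Then $\nabla c(x^j)\nu^j$ is still bounded, and $\operatorname{diag}(c(x^j))\nu^j\to\mathbf e_m$.

In the finite type case, $\|\nu^j\|=O(\|x^j\|^{-N})$. Both properties therefore survive when $c$ is replaced by its Taylor polynomial of degree $N+1$. So we may assume that $c$ is polynomial.

For some $K$, the point $(0,\mathbf e_m)$ lies in the closure of the semialgebraic set

$$\{(x,s)\mid s=\operatorname{diag}(c(x))\nu\ \text{ for some }\nu\text{ with }\|\nabla c(x)\nu\|\le K\}.$$

Let $(x(t),s(t))$ be the curve given by (C), and choose a corresponding $\nu(t)$ for each small $t>0$. By analyticity,

$$t\,\tfrac{d}{dt}c_i(x(t))=k_i(t)\,c_i(x(t)),$$

where $k_i(t)$ tends to the order of vanishing of $c_i(x(t))$ at $t=0$. If this function is identically zero, we take $k_i=1$. In particular, $\lim k_m(t)\ge1$. Now

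$$\sum_ik_i(t)s_i(t)=t\,\dot x(t)^T\nabla c(x(t))\nu(t).$$

The left side tends to $\lim k_m(t)\ge1$ and the right side tends to zero, a contradiction. □

Let $I$ be a set of active constraints at $\bar x$ such that $\ker\nabla c_I(\bar x)$ is spanned by one nonzero vector $\bar\nu$. The *reduced Hessian* of $I$ is the restriction of $\nabla^2(\bar\nu^Tc_I)(\bar x)$ to $\ker\nabla c_I(\bar x)^T$; compare [6, Section 2.2]. A form on the zero space counts as nonsingular. The next lemma shows that at mildly degenerate points the CAKKT condition holds automatically.

**Lemma 4.3.** *In this situation, the feasible point $\bar x$ is a CAKKT point for every objective in each of the following cases:*

*(a) the reduced Hessian is nonsingular, and $\bar\nu_i>0$ for every inequality in $I$;*

*(b) the reduced Hessian has nullity one, $I$ contains only equalities, and $c$ is of finite type at $\bar x$.*

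*Proof.* Choose $i_0$ with $\bar\nu_{i_0}\ne0$, and put $I'=I\setminus\{i_0\}$ and $\psi=\bar\nu^Tc_I$. The gradients indexed by $I'$ are independent. So $\mathcal M=\{c_{I'}=0\}$ is a manifold near $\bar x$, with tangent space $\ker\nabla c_I(\bar x)^T$. Since $\nabla\psi(\bar x)=0$, the Hessian of $\psi|_{\mathcal M}$ at $\bar x$ is the reduced Hessian.

By (S), there are coordinates on $\mathcal M$ in which $\psi=\frac12z^TAz+\chi(y)$. The variable $y$ is absent in case (a) and scalar in case (b). Let $(\xi_z,\xi_y)$ be the gradient of $-f|_{\mathcal M}$ at $\bar x$.

In case (a), or if $\xi_y=0$, take $\tau_j=j$ and $y_j=0$.

Otherwise, observe that $\chi$ does not vanish identically near $0$. If it did, $c_I$ would vanish and have dependent gradients along the curve $z=0$, contrary to finite type. By Gronwall's inequality, no bound $|\chi'|\le K|\chi|$ can hold near $0$. Hence there are $y_j\to0$ with $|\chi'(y_j)|>j|\chi(y_j)|$. Take $\tau_j=\xi_y/\chi'(y_j)$.

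In all cases $|\tau_j|\to\infty$. Let $x^j\in\mathcal M$ have coordinates $(\tau_j^{-1}A^{-1}\xi_z,y_j)$. Then $\tau_j\psi(x^j)\to0$, and the component of $\nabla f(x^j)+\tau_j\nabla\psi(x^j)$ tangent to $\mathcal M$ tends to zero. So there are vectors $\eta^j$, supported on $I'$, such that $\nu^j=\tau_j\bar\nu+\eta^j$ satisfies (3). The only complementarity product that may be nonzero is $\nu_{i_0}^jc_{i_0}(x^j)=\tau_j\psi(x^j)$, which tends to zero.

It remains to check the signs in case (a). There $\|x^j-\bar x\|=O(1/j)$, so $\tau_j\nabla\psi(x^j)$ and $\eta^j$ are bounded. Hence the multipliers of the inequalities in $I$ are positive for large $j$. □

A *circuit* at $\bar x$ is a minimal set of active constraints with dependent gradients. For a circuit $S$ of equalities, let $Y_S$ be the intersection of $\ker\nabla h(\bar x)^T$ with the null space of the reduced Hessian of $S$.

**Lemma 4.4.** *For a generic $k$-parameter family of constraints, the following hold at every feasible point of every member.*

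*(a) If $k\le3r+3$, then $\dim Y_S\le1$ for every circuit $S\subset\{r+1,\dots,m\}$.*

*(b) If $k\le1$, then every circuit is the whole active set, and its reduced Hessian is nonsingular.*

*Proof.* We count semialgebraic conditions on jets of order two and apply (T). Fix $S$, and put $n'=n-|S|+1$. The condition $\operatorname{rank}\nabla c_S=|S|-1$ has codimension $n'$. Given $\nabla c_S$, the space $E=\ker\nabla c_S^T$ has dimension $n'$. The reduced Hessian $Q$ is then a surjective linear function of the second derivatives, with values in the symmetric forms on $E$.

(a) The equations $h=0$ are $m$ conditions. A fixed plane $\Pi\subset E$ lies in $Y_S$ exactly when $Q(\Pi,E)=0$ and $\nabla h_i\perp\Pi$ for all $i\notin S$. These are $(2n'-1)+2(m-|S|)$ independent linear conditions. The planes in $E$ form a manifold of dimension $2(n'-2)$. So the jets with $\dim Y_S\ge2$ have codimension at least

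$$m+n'+(2n'-1)+2(m-|S|)-2(n'-2)=n+4+3(m-|S|).$$

Since $m-|S|\ge r$, this exceeds $n+k$.

(b) Let $I\supset S$ be the active set. The equations $c_I=0$ and the rank condition together have codimension $n+1+|I\setminus S|$. A singular $Q$ adds one more. Thus either failure has codimension at least $n+2$. □

### 4.2 The upper bound

**Theorem 4.5.** *For every $k$ there is a rule with $q_k$ variables that is sound for every member of a generic $k$-parameter family of constraints, with every continuously differentiable objective. For $k\ge2$ one may take $R_r$ with $r=\min\{m,\lceil k/3\rceil\}-1$. Moreover, $R_{m-1}$ is sound whenever the constraints are polynomial.*

*Proof.* By (8) and Lemma 4.2, $R_{m-1}$ is sound if the constraints are polynomial or everywhere of finite type. Together with Lemma 4.1, this proves the last assertion and the case $r=m-1$.

For the remaining cases, take a family satisfying Lemmas 4.1 and 4.4. Let $\bar x$ be an $R$-point of a member, with sequences $x^j,\nu^j$ as in Lemma 3.1.

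*Case $k\le1$, with no auxiliary variables.* By (5), the multipliers of the inactive constraints tend to zero. If $\{\nu^j\}$ has a bounded subsequence, $\bar x$ is a CAKKT point. Otherwise, a limit $\bar\nu$ of $\nu^j/\|\nu^j\|$ is a linear relation among the active gradients, with $\bar\mu\ge0$. By Lemma 4.4(b), the active set is a circuit with nonsingular reduced Hessian. In particular, all active entries of $\bar\nu$ are nonzero, and Lemma 4.3(a) applies.

*Case $k\ge2$ and $r<m-1$.* Here $k\le3r+3$. If $\nabla h_T(\bar x)$ has independent columns, (3) gives

$$\|\nu_T^j\|=O\Big(1+\sum_{i\notin T}|\nu_i^j|\Big).$$

By (8), $\|\nu_T^j\|\,\|v(x^j)\|\to0$, and $\bar x$ is a CAKKT point.

Otherwise $T$ contains a circuit $S$, and $\dim Y_S\le1$ by Lemma 4.4(a). Let $Q$ be the reduced Hessian of $S$ on $E=\ker\nabla h_S(\bar x)^T$, and let $E_0$ be its null space. Regard the vectors $\nabla h_i(\bar x)$, $i\notin S$, as linear forms on $E_0$, and choose a maximal independent subfamily, indexed by $S'$.

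Put $I=S\cup S'$ and $E'=\ker\nabla h_I(\bar x)^T$. Up to scaling, the only relation among the gradients indexed by $I$ is that of $S$. Also,

$$E'+E_0=E,\qquad E'\cap E_0=Y_S.$$

By the first identity, a vector of $E'$ that is $Q$-orthogonal to $E'$ is $Q$-orthogonal to all of $E$. Hence the reduced Hessian of $I$ has null space $Y_S$. Lemma 4.3 shows that $\bar x$ is a CAKKT point. □

## 5 Lower bounds

We begin with the class of all smooth problems.

**Theorem 5.1.** *The rule of (1), with $m+\iota$ variables, is sound for every problem. Every rule with fewer variables has a trap in some smooth problem.*

*Proof.* The first assertion is contained in [2, Theorem 3.1]. For the second, let $M=m+\iota>q$ and $v^0=\mathbf e_1+\dots+\mathbf e_M$. There is a unit vector $\nu^0$, supported on the first $M$ entries, with $R(v^0,0)^T\nu^0=0$. Changing its sign if necessary, we assume $\nu_M^0\ge0$.

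Let $\varphi(t)=\exp(-1/t^2)\sin^2(1/t)$, with $\varphi(0)=0$, and define

$$f(x)=-x_2,\qquad c_i(x)=\varphi(x_1)\exp(\nu_i^0x_2)\ \ (i\le M),\qquad c_i(x)=-1\ \ (i>M).$$

The second component of $\nabla f+\nabla c\,\nu$ is $-1+\sum_{i\le M}\nu_i^0\,\nu_ic_i$. So the origin, which is feasible, is not a CAKKT point.

Choose $t_j\to0$ with $\varphi(t_j)>0$ and $\varphi'(t_j)=0$. Put $x^j=t_j\mathbf e_1$ and $\nu^j=\nu^0/\varphi(t_j)$. Then the expression in (3) is zero, $(\mu^j)^Tg^-(x^j)=0$, and

$$R[x^j]^T\nu^j=R(v^0,\nabla c(x^j))^T\nu^0\to0.$$

Each $x^j$ is infeasible and $f(x^j)=f(0)$. By Lemma 3.1, the origin is a trap. □

These constraints are flat at the origin. The bound for generic families needs examples that survive perturbation.

### 5.1 Technical results

Fix a rule $R$ and an integer $\kappa\ge0$. Let $M=m$, or let $M=m+1$ if $p\ge1$. Define $X_{M,\kappa}$ as the set of pairs $(v,J)$ with the following properties.

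- The first $M$ columns of $J$ have rank $M-1$. We denote by $\nu$ their *relation*: the nonzero vector, unique up to scaling, that is supported on the first $M$ entries and satisfies $J\nu=0$.
- At most $\kappa$ of $\nu_1,\dots,\nu_M$ vanish, and $\nu_M\ne0$ if $M=m+1$.
- The entries $v_1,\dots,v_M$ are positive, the others are zero, and $v^T\nu=0$.

This set is a manifold, being open in a vector bundle over a manifold of matrices. It contains the closed subset

$$\Sigma:=\{(v,J)\in X_{M,\kappa}\mid R(v,J)^T\nu=0\}.$$

Call a family *trap-free* if none of its members has a trap for $R$. In the next two lemmas we assume:

**(D)** *Trap-free $k$-parameter families are weakly dense. Moreover, $k\ge3\kappa+4$ if $M=m$, and $k\ge2\kappa+2$ if $M=m+1$.*

The first lemma realizes points of $\Sigma$ as traps. Under (D), it follows that small $\kappa$-dimensional balls can be moved off $\Sigma$.

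**Lemma 5.2.** *Assume (D), and let $B$ be a closed ball in $\mathbb R^\kappa$. Every point of $X_{M,\kappa}$ has a coordinate neighborhood $V$ such that each continuous map $B\to V$ is a uniform limit of continuous maps $B\to X_{M,\kappa}\setminus\Sigma$.*

*Proof.* At the given point, $\nu$ has at least two nonzero entries, since $v^T\nu=0$. After renumbering the equalities, we may assume $\nu_1\ne0$ and normalize $\nu_M=1$. Let $Z$ be the set of indices $i<M$ with $\nu_i=0$ at this point. Then $|Z|\le\kappa$.

Complete the first $M-1$ columns of $J$ to a basis of $\mathbb R^n$. Choose a coordinate ball $V$ on which the same completion works and $\nu_i\ne0$ for all $i\le M$ outside $Z$. By approximation, it suffices to treat a smooth map $\alpha\mapsto(v(\alpha),J(\alpha))\in V$ defined near $B$. Let $\nu(\alpha)$ be its normalized relation.

*Step 1: a model family.* Set

$$e=2,\ \ \xi^0=(1,-1)\quad\text{if } M=m;\qquad\qquad e=1,\ \ \xi^0=-1\quad\text{if } M=m+1.$$

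The basis gives linear coordinates $(w,y,z)\in\mathbb R^{M-1}\times\mathbb R^e\times\mathbb R^{n-m-1}$, where $w_i=J_i(\alpha)^Tx$ and $J_i$ is the $i$th column of $J$. Define $f=-(\xi^0)^Ty$ and

$$c_i=w_i\ \ (i<M),\qquad c_M=\Gamma(w,y)+\tfrac12\|z\|^2, \tag{9}$$

and let $c_i=-1+J_i(\alpha)^Tx$ for $i>M$. Here

$$\Gamma=-\sum_{i<M}\nu_i(\alpha)w_i+\frac12\|w\|^2+\frac13\sum_{l=1}^ey_l^3-\frac{2w_1y_e}{v_1(\alpha)}+U(y)+\sum_{i\in Z}w_i\gamma_i^Ty,$$

with $\gamma_i\in\mathbb R^e$ and

$$U=\beta_0+\beta_1y_1\ \ (e=1),\qquad U=\beta_0+\beta_1y_1+\beta_2y_2+\beta_3y_1y_2\ \ (e=2).$$

The parameters are $(\alpha,\beta,\gamma)$. Their number is $\kappa+2e+e|Z|$, which is at most $k$ by (D). Any further parameters are unused and will be kept at zero. Extend the family smoothly to $\mathbb R^n\times\mathbb R^k$ from a neighborhood of the compact set $\{x=0,\ \alpha\in B,\ \beta=0,\ \gamma=0\}$. On that set, $\nabla c=J(\alpha)$.

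*Step 2: nearby families.* Consider a family weakly close to the model. Near the compact set above, take $c_1,\dots,c_{M-1}$ as new coordinates $w$. Let $\zeta$ be the critical point of $c_M$ with respect to $z$. Taylor's formula gives

$$c_M=c_M|_{z=\zeta}+\tfrac12(z-\zeta)^TG(z-\zeta),$$

where $G$ is a smooth symmetric matrix function close to the identity. Taking $G^{1/2}(z-\zeta)$ as the new $z$ restores the form (9), with a new function $\Gamma$. As the family tends to the model, the coordinates and $\Gamma$ tend to those of the model, with all derivatives.

For each $\alpha\in B$, consider the following equations in the unknowns $(y,\beta,\gamma)$, evaluated at $w=0$:

$$\Gamma=0,\qquad\nabla_y\Gamma=0,\qquad\nabla^2_{yy}\Gamma=0,\qquad\partial_{w_i}\nabla_y\Gamma=0\ \ (i\in Z). \tag{10}$$

There are $3e+e|Z|$ equations and as many unknowns. For the model, zero is a solution. The linear parts of the equations there are $\beta_0$, the $\beta_l$ and $2y_l$ for $l=1,\dots,e$, $\beta_3$ if $e=2$, and the $\gamma_i$. So the derivative is invertible.

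By the implicit function theorem and the compactness of $B$, each nearby family has a small solution that depends continuously on $\alpha$. With $w=0$ and $z=0$, it gives a feasible point $\bar x(\alpha)$ of some member. The active constraints there are the first $M$.

Let $\tilde J(\alpha)$ be the Jacobian at this point in the original coordinates. Its first $M$ columns have rank $M-1$, and their relation is $\tilde\nu=(-\nabla_w\Gamma,1,0)$. Define

$$\tilde v_i=v_i(\alpha)\ \ (i\ne M),\qquad\tilde v_M=-\sum_{i<M}\tilde\nu_iv_i(\alpha).$$

As the family tends to the model, $(\tilde v,\tilde J)$ tends uniformly to $(v,J)$. For nearby families it is a continuous map $B\to X_{M,\kappa}$, and $\tilde\nu_i\ne0$ for all $i\le M$ outside $Z$.

We claim that, for all families close enough to the model, $\bar x(\alpha)$ is a trap whenever $(\tilde v(\alpha),\tilde J(\alpha))\in\Sigma$. The lemma follows from the claim by choosing trap-free families that tend to the model.

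To prove the claim, fix $\alpha$ and translate $y$ so that $\bar x(\alpha)$ is the origin. Let $C(y)$ be the cubic Taylor term of $\Gamma(0,y)$, and put

$$b_i=\partial_{w_i}\nabla_y\Gamma(0),\qquad\xi=-\nabla_yf(0).$$

By (10), $b_i=0$ for $i\in Z$, and

$$\nabla_y\Gamma=\nabla C(y)+\sum_{i<M}w_ib_i+O(\|w\|^2+\|w\|\|y\|+\|y\|^3). \tag{11}$$

Uniformly in $\alpha$, the data $C$, $b_i$, $\xi$ and $\nabla^2_{ww}\Gamma(0)$ are close to their model values. In particular, we may assume that

$$\nabla^2_{ww}\Gamma(0)\succeq\tfrac12\mathrm{Id},\qquad\mathbf 1^T\nabla C(y)\ge\tfrac12\|y\|^2,\qquad\|\nabla C(y)\|\le2\|y\|^2. \tag{12}$$

*Step 3: the origin is not a CAKKT point.* Suppose that a CAKKT sequence exists. Omit its index and put $\tau=\nu_M$. The inactive multipliers tend to zero, so (3) gives

$$\nu_i+\tau\partial_{w_i}\Gamma=O(1)\ \ (i<M),\qquad\tau\nabla_y\Gamma\to\xi.$$

Since $\nu_iw_i\to0$, we obtain

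$$\tau w_i\,\partial_{w_i}\Gamma\to0\qquad(i<M). \tag{13}$$

Write $w=(w',w'')$, where $w''$ collects the entries with $\tilde\nu_i=0$. Then (13) gives $\tau w'\to0$. The indices of $w''$ belong to $Z$, so

$$\nabla_{w''}\Gamma=Hw''+O(\|w'\|+\|w''\|^2+\|y\|^2),\qquad H\succeq\tfrac12\mathrm{Id}.$$

Summing (13) over these indices yields

$$\tfrac12|\tau|\|w''\|^2\le o(1)+O(\|w''\|)\,|\tau|\big(\|w'\|+\|w''\|^2+\|y\|^2\big).$$

Put $\sigma=1+|\tau|\|y\|^2$. The last inequality gives $|\tau|\|w''\|^2=o(\sigma)$, and hence $|\tau|\|w''\|\|y\|=o(\sigma)$. The terms $w_ib_i$ in (11) involve only $w'$. Multiplying (11) by $\tau$, we therefore get

$$\xi=\tau\nabla C(y)+o(\sigma).$$

By the second inequality in (12), $\sigma$ is bounded. Thus $\xi=\lim\tau\nabla C(y)$.

If $e=2$, (12) now implies $\|\xi\|\le4|\mathbf 1^T\xi|$, which is false for $\xi$ near $(1,-1)$. If $e=1$, then $\tau$ is the multiplier of an inequality, so $\xi\ge0$, which is false for $\xi$ near $-1$.

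*Step 4: the trapping sequence.* Assume that $R(\tilde v,\tilde J)^T\tilde\nu=0$. Consider the equation

$$\nabla C(\hat y)+\sum_{i<M}\tilde v_ib_i=\xi. \tag{14}$$

For the model it reads $\hat y_l^2=1$ for all $l$, and $\hat y=\mathbf 1$ is a regular solution. Hence (14) is solvable for nearby families. Since $\nabla C$ is even, we may choose a solution with $\xi^T\hat y\le0$.

For small $t>0$, let $x_t$ be the point with coordinates

$$w_i=t^2\tilde v_i,\qquad y=t\hat y,\qquad z=-t^2\nabla_zf(0).$$

Define multipliers by

$$\nu_M^t=t^{-2},\qquad\nu_i^t=-\partial_{w_i}f(x_t)-t^{-2}\partial_{w_i}\Gamma(x_t)\ \ (i<M),\qquad\nu_i^t=0\ \ (i>M).$$

As $t\to0$, the $w$- and $z$-components of (3) hold by construction. The $y$-component holds by (11) and (14).

By (10), $c_M(x_t)=t^2\tilde v_M+O(t^3)$, which is positive. So $(\mu^t)^Tg^-(x_t)=0$ and $t^{-2}v(x_t)\to\tilde v$. Also $t^2\nu^t\to\tilde\nu$. With the Jacobian taken in the original coordinates, homogeneity and continuity give

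$$R[x_t]^T\nu^t=R\big(t^{-2}v(x_t),\nabla c(x_t)\big)^T(t^2\nu^t)\to R(\tilde v,\tilde J)^T\tilde\nu=0.$$

Lemma 3.1 yields (4). Finally,

$$f(x_t)-f(0)=-t\,\xi^T\hat y+O(t^2)\ge-O(t^2),$$

while $\|v(x_t)\|/t^2\to\|\tilde v\|>0$. This proves (7), and the claim follows. □

**Lemma 5.3.** *Assume (D). Let $\mathcal N$ be a $\kappa$-dimensional manifold without boundary, and let $\omega:\mathcal N\to X_{M,\kappa}$ be continuous with $\omega^{-1}(\Sigma)$ compact. Then $\omega$ is a uniform limit of continuous maps $\mathcal N\to X_{M,\kappa}\setminus\Sigma$ that coincide with it outside a compact set.*

*Proof.* Cover $\omega^{-1}(\Sigma)$ by the interiors of finitely many closed coordinate balls $B_l'$. Choose them so that each $B_l'$ lies in the interior of a larger closed coordinate ball $B_l$, and $\omega(B_l)$ lies in a neighborhood $V_l$ given by Lemma 5.2.

Treat the balls in turn. At stage $l$, approximate the current map on $B_l$ by one that misses $\Sigma$. Interpolate between the two in the chart $V_l$, using a cutoff equal to one on $B_l'$ and to zero near $\partial B_l$.

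If the approximation is close enough, the new map still sends every $B_i$ into $V_i$. It also still misses the closed set $\Sigma$ on the compact sets $B_1',\dots,B_{l-1}'$ and $\bigcup_iB_i\setminus\bigcup_i\operatorname{int}B_i'$. After the last stage it misses $\Sigma$ everywhere. □

### 5.2 The main lower bound

**Theorem 5.4.** *Let $R$ be a rule with $q<q_k$ variables. There is a nonempty weakly open set of $k$-parameter families, each of which has a member with a trap for $R$. In particular, $R$ is not sound for all members of a generic family.*

*Proof.* Suppose instead that trap-free families are weakly dense. We derive a contradiction with (B).

For $0\le s\le m-1$, we use an $s$-dimensional subspace $L_s\subset\mathbf 1^\perp\subset\mathbb R^m$ with two properties:

- nonzero vectors of $L_s$ have at most $s-1$ zero entries;
- nonzero vectors of $L_s+\mathbb R\mathbf 1$ have at most $s$ zero entries.

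These hold if all maximal minors of a basis matrix $A$ and of $[A\ \ \mathbf 1]$ are nonzero. Each minor is a nonzero polynomial on $(\mathbf 1^\perp)^s$, as one sees by taking columns of the form $\mathbf e_{i_l}-\mathbf e_{i_0}$. So such a subspace exists.

For $\nu\ne0$ supported on the first $m+\iota$ entries, define $P(\nu)\in\mathbb R^{n\times(m+p)}$ as follows. Its upper left block of order $m+\iota$ is the orthogonal projector onto $\nu^\perp$, and its other entries are zero. This is possible because $m+\iota\le n$. Note that $P(-\nu)=P(\nu)$.

*Case $p=0$.* By (2), $q\le m-2$ and $k\ge3q+4$. On the unit sphere of $L_{q+1}$, the map $\lambda\mapsto(\mathbf 1,P(\lambda))$ is even and takes values in $X_{m,q}$. Apply Lemma 5.3 on the corresponding projective space, which is compact and has dimension $q$. We obtain a nearby even map $(\tilde v,\tilde J)$ that misses $\Sigma$.

Let $\tilde\nu(\lambda)$ be the unit relation of $\tilde J(\lambda)$ that is close to $\lambda$. It is continuous and odd. Then $R(\tilde v,\tilde J)^T\tilde\nu$ is an odd continuous map from a $q$-sphere to $\mathbb R^q\setminus\{0\}$, contradicting (B).

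*Case $p\ge1$.* By (2), $q\le m-1$ and $k\ge\max\{2,3q+1\}$. In particular, $k\ge2q+2$. Let $B$ be the closed unit ball of $L_q$. For $\eta\in B$, put $t=1-\|\eta\|$ and

$$\lambda=\eta-\frac{t^2}{m}\mathbf 1,\qquad\nu=(\lambda,t,0),\qquad v=(\mathbf 1,t,0),\qquad J=P(\nu).$$

Then $v^T\nu=0$ and $J\nu=0$. The vector $\lambda$ is never zero and has at most $q$ zero entries. On $\partial B$, the map $(v,J)$ is even and takes values in $X_{m,q-1}$. In the interior, it takes values in $X_{m+1,q}$.

We first perturb the boundary values; if $q=0$, the boundary is empty and no perturbation is made. Since $k\ge3(q-1)+4$, Lemma 5.3 applies on the projective space $\partial B/\{\pm1\}$. As in the first case, it gives an arbitrarily close triple $(\tilde v,\tilde J,\tilde\nu)$ on $\partial B$ for which

$$F:=R(\tilde v,\tilde J)^T\tilde\nu$$

is odd and nowhere zero.

Extend this triple to $B$ by adding to $(v,J,\nu)$ the boundary difference at $\eta/\|\eta\|$, multiplied by $\|\eta\|$. Only the first $m$ entries of $v$ and $\nu$ change, so $\tilde\nu=(\tilde\lambda,t,0)$. Restore the identities $\tilde J\tilde\nu=0$ and $\tilde v^T\tilde\nu=0$ by the replacements

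$$\tilde J\leftarrow\tilde J-\frac{\tilde J\tilde\nu\tilde\nu^T}{\|\tilde\nu\|^2},\qquad\tilde v\leftarrow\tilde v-\frac{\tilde v^T\tilde\nu}{\|\tilde\lambda\|^2}\,(\tilde\lambda,0).$$

These corrections vanish on $\partial B$ and are uniformly small. By compactness, the following remain true on all of $B$: the first $m+1$ columns of $\tilde J$ have rank $m$, the vector $\tilde\lambda$ has at most $q$ zero entries, and $\tilde v_1,\dots,\tilde v_m>0$. Since $\tilde v_{m+1}=\tilde\nu_{m+1}=t$, the interior of $B$ is mapped into $X_{m+1,q}$.

The map $F$ is now continuous on $B$, and its zeros form a compact subset of the interior. Since $k\ge2q+2$, Lemma 5.3 applies on the interior with $M=m+1$. It moves $(\tilde v,\tilde J)$ off $\Sigma$ without changing it near $\partial B$. Normalize the new relation so that its entry $m+1$ is again $t$. The resulting $F$ maps $B$ continuously to $\mathbb R^q\setminus\{0\}$ and is odd on $\partial B$, contradicting (B). □

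**Corollary 5.5.** *Let $1\le m<n$. The least number of variables of a sound rule is $m+\iota$ for all smooth problems, $m-1+\iota$ for all polynomial problems, and $q_k$ for all members of a generic $k$-parameter family. In each case, a rule with fewer variables has a trap, and so the conclusion of Lemma 3.2 holds for some problem in the class.*

*Proof.* The first and third counts follow from Theorems 4.5, 5.1 and 5.4. For polynomial problems, $R_{m-1}$ is sound by Theorem 4.5. Conversely, $q_{3m}=m-1+\iota$, and the weakly open set in Theorem 5.4 contains a polynomial family. □

## 6 Conclusion

Among continuous rules that are homogeneous in the violation, the linearization of [2] has the fewest auxiliary variables that can guarantee CAKKT on every smooth problem with $1\le m<n$. On generic families with a fixed number of parameters, the required number stays bounded as the number of constraints grows, and it is given by (2). Continuous use of the Jacobian gives no advantage in any of the three classes.

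The result also complements [2, Corollary 5.10], where the classical linearization reaches CAKKT under exact restoration. For generic equality-constrained families with at most three parameters, that linearization is already sound along infeasible sequences.

The results have three limits. The generic bound does not cover structurally degenerate systems such as $x_1=0$, $x_1x_2=0$, which are not of finite type. The runs in Lemma 3.2 use the freedom that the IR framework leaves to the restoration phase, so a particular restoration procedure may avoid them. Finally, the lower bounds do not cover linearizations with additional inequalities, or coefficients that are discontinuous, nonhomogeneous, or dependent on the objective or on past iterates. We leave the corresponding counts open.
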